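# Function Values Can Slow Down the Self-Scaling Memoryless BFGS Method: Worst-Case Rates for Modified Secant Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Kou and Dai (J Optim Theory Appl, 165, 209–224, 2015) tried to improve the self-scaling memoryless BFGS (SSML-BFGS) method by a modified secant equation, which uses function values with a weight λ ≥ 0, and reported no numerical gain. We show that this modification can make the worst case much worse. We consider uniformly convex functions with Lipschitz gradient and condition number κ, arbitrary Wolfe stepsizes, and the three-term directions of Kou and Dai with fixed parameters, a nonzero third term and no dynamic restarts. For λ < 1/3, the worst-case asymptotic convergence factor is 1 − Θ(1/κ). For λ = 1/3, which is the equation of Wei, Li and Qi, it is 1 − Θ(κ^{−3/2}), so the method can be slower than steepest descent by a factor of order √κ. The example has four variables. For one extreme choice of the parameters, our upper and lower bounds differ by a logarithmic factor. For λ > 1/3, the method converges linearly if κ < ((3λ+1)/(3λ−1))², and it can converge to a nonstationary point if κ exceeds this value.

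**Keywords** Unconstrained optimization · Self-scaling memoryless BFGS method · Modified secant equation · Wolfe line search · Worst-case rate · Lower bound

**Mathematics Subject Classification** 90C30 · 90C53 · 90C60

## 1 Introduction

The self-scaling memoryless BFGS (SSML-BFGS) method of Perry [1] and Shanno [2] builds its search direction from the last step and the last two gradients. Function values are computed by the line search anyway, and modified secant equations use them to sharpen the curvature estimate. These equations form a family with a weight $\lambda\ge0$. The ordinary equation has $\lambda=0$, that of Wei, Li and Qi [3] has $\lambda=1/3$, and that of Zhang, Deng and Chen [4] has $\lambda=1$.

Kou and Dai [5] considered two ways of improving the SSML-BFGS method. One was to damp the third term of the direction by a factor $\xi$. This gave sufficient descent, global convergence and better numerical results. The other was to use a modified secant equation. They expected this to help as well, but reported that extensive experiments produced no better method. We ask how much the second modification can achieve in the worst case, alone or combined with the first.

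Earlier results do not answer this question. The theorem of [5] for uniformly convex functions concerns $\lambda=0$ and states no rate. Yabe and Takano [6] proved convergence of a related two-term method for $\lambda<\kappa/(3(\kappa-1))$, where $\kappa$ is the condition number. With $\lambda=0$ and exact line searches, the SSML-BFGS method is the Polak–Ribière–Polyak method. For that method, Das Gupta et al. [7] proved a one-step bound of the form $1-\Theta(\kappa^{-2})$ and computed worst cases over a few iterations. Failures of memoryless BFGS are known for nonconvex functions [8] and for nonsmooth functions [9].

Our main result concerns $\lambda=1/3$ and any $\xi\in(0,1]$. We construct a uniformly convex function of four variables, and a run with strong Wolfe stepsizes, that asymptotically needs order $\kappa^{3/2}$ iterations per digit. We also prove that this order is an upper bound, and that the right order for each $\lambda<1/3$ is $\kappa$. Both upper bounds carry an extra factor $\ln\kappa$ when $\xi=1$ is combined with the smallest admissible scaling parameter. For $\lambda>1/3$, we find the condition number beyond which convergence itself can fail. The dynamic restarts of [5] are left out throughout.

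Two ideas are borrowed. The upper bound multiplies one-step estimates and takes a geometric mean, in the manner of Powell [10]. The examples prescribe an orbit first and fit a function to it afterwards. Orbits with a rotational or scaling symmetry have been used in this way in [11–13], and we fit the function by the interpolation theorem of Taylor, Hendrickx and Glineur [14].

Section 2 collects the tools, and Sect. 3 describes the method. Upper bounds are proved in Sect. 4 and the examples are constructed in Sect. 5. Section 6 contains concluding remarks.

## 2 Preliminaries

We minimize $f:\mathbb R^n\to\mathbb R$ under the following hypothesis, which is that of [5, Theorem 4.1].

**Assumption 2.1** The function $f$ is differentiable, and there are constants $0<\mu<L$ such that its gradient $g$ satisfies, for all $x,x'$,
$$\|g(x)-g(x')\|\le L\|x-x'\|,\qquad (g(x)-g(x'))^T(x-x')\ge\mu\|x-x'\|^2 .$$

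Put $\kappa=L/\mu$ and $f^*=\min f$. We shall use the standard inequalities
$$2\mu(f(x)-f^*)\le\|g(x)\|^2\le2L(f(x)-f^*). \tag{1}$$

The iterates are $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Fix $0<\delta<\sigma<1$ with $\delta\le1/2$. The Wolfe conditions are
$$f_k-f_{k+1}\ge-\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k. \tag{2}$$
The strong Wolfe conditions require in addition that $|g_{k+1}^Ts_k|\le-\sigma g_k^Ts_k$. Our upper bounds assume (2). Our examples satisfy the strong Wolfe conditions, and hence also the weaker "improved Wolfe" conditions of [5].

For any family of triples $(x_j,g_j,f_j)$, define
$$D_{jl}=f_j-f_l-g_l^T(x_j-x_l),\qquad \Psi(s,y)=\frac{\|y\|^2+\mu L\|s\|^2-2\mu s^Ty}{2(L-\mu)} .$$

**Lemma 2.1** ([14]) *Let a finite or countable family $(x_j,g_j,f_j)$ be given. There is a function satisfying Assumption 2.1 with $f(x_j)=f_j$ and $g(x_j)=g_j$ for all $j$ if and only if*
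$$D_{jl}\ge\Psi(x_j-x_l,\,g_j-g_l)\quad\text{for all } j,l. \tag{3}$$

The finite case is [14, Theorem 4]. For the countable case, interpolate the first $N$ triples and let $N\to\infty$, applying the Arzelà–Ascoli theorem to the gradients.

Note that $D_{jl}+D_{lj}=(g_j-g_l)^T(x_j-x_l)$. Hence, when $L\ge2\mu$, condition (3) follows from
$$D_{jl}\ge\frac1L\|g_j-g_l\|^2+\mu\|x_j-x_l\|^2\quad\text{for all } j,l. \tag{4}$$
Finally, for $j<l$, telescoping gives
$$D_{jl}=\sum_{j\le k<l}D_{k,k+1}+\sum_{j\le k<k'<l}y_{k'}^Ts_k,\qquad D_{lj}=\sum_{j\le k<l}D_{k+1,k}+\sum_{j\le k<k'<l}y_k^Ts_{k'}. \tag{5}$$

## 3 The SSML-BFGS Method with a Modified Secant Equation

The modified secant equation considered in [5, Sect. 3] replaces $y_k$ by
$$z_k=y_k+\lambda\frac{\theta_k}{\|s_k\|^2}s_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{6}$$
With this replacement, the three-term direction of [5] becomes
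$$d_{k+1}=-g_{k+1}+b_ks_k+\xi t_kz_k, \tag{7}$$
where $\xi\in[0,1]$ and
$$t_k=\frac{g_{k+1}^Ts_k}{s_k^Tz_k},\qquad b_k=\frac{g_{k+1}^Tz_k}{s_k^Tz_k}-\Big(\tau_k+\frac{\|z_k\|^2}{s_k^Tz_k}\Big)t_k. \tag{8}$$
The case $\xi=1$ is the SSML-BFGS direction for the pair $(s_k,z_k)$. We place the scaling parameter at a fixed position in the usual interval:
$$\tau_k=\omega\frac{\|z_k\|^2}{s_k^Tz_k}+(1-\omega)\frac{s_k^Tz_k}{\|s_k\|^2},\qquad\omega\in[0,1]. \tag{9}$$
The truncation of [5], with a parameter $\zeta\in(0,1)$, replaces (7) by
$$d_{k+1}=-g_{k+1}+\zeta\frac{g_{k+1}^Ts_k}{\|s_k\|^2}s_k\qquad\text{if}\quad b_k<\zeta\frac{g_{k+1}^Ts_k}{\|s_k\|^2}. \tag{10}$$

**Algorithm 3.1**

*Step 0.* Choose $x_1$. Set $d_1=-g_1$ and $k=1$.

*Step 1.* If $g_k=0$, stop. Otherwise take any $\alpha_k>0$ satisfying (2), and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 2.* Compute $z_k$ by (6). If $s_k^Tz_k\le0$, stop with a breakdown.

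*Step 3.* Compute $d_{k+1}$ by (7)–(9), optionally applying (10). Increase $k$ by one and go to Step 1.

All our results hold with or without (10). In the examples, $b_k>0\ge g_{k+1}^Ts_k$ at every step, so the truncation is never active.

From now on, $c$ and $C$ denote positive constants that depend only on $\lambda,\xi,\omega,\zeta,\delta,\sigma$ and may change from line to line. The analysis is governed by the number
$$\nu=1-3\lambda\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le1. \tag{11}$$

**Lemma 3.1** *Let Assumption 2.1 hold and let $\nu>0$. Then*
$$s_k^Tz_k\ge\nu\,s_k^Ty_k,\qquad\|z_k\|^2\le(2+3\lambda)L\,s_k^Tz_k,\qquad\|z_k\|\le(1+3\lambda)\|y_k\|. \tag{12}$$
*In particular, no breakdown occurs.*

*Proof* We have $s_k^Ty_k=D_{k,k+1}+D_{k+1,k}$ and $\theta_k=3(D_{k,k+1}-D_{k+1,k})$. Therefore
$$s_k^Tz_k=(1-3\lambda)s_k^Ty_k+6\lambda D_{k,k+1}=(1+3\lambda)D_{k,k+1}+(1-3\lambda)D_{k+1,k}. \tag{13}$$
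Let $y^\perp$ be the component of $y_k$ orthogonal to $s_k$. It is also the orthogonal component of $z_k$. Since $\|y_k\|^2+\mu L\|s_k\|^2\ge\|y^\perp\|^2+2\sqrt{\mu L}\,s_k^Ty_k$, condition (3) yields
$$\min\{D_{k,k+1},D_{k+1,k}\}\ge\frac{s_k^Ty_k}{1+\sqrt\kappa}+\frac{\|y^\perp\|^2}{2L}.$$
The first form in (13) now gives
$$s_k^Tz_k\ge\nu s_k^Ty_k+3\lambda\|y^\perp\|^2/L .$$
This proves the first claim. It also proves $\|y^\perp\|^2\le Ls_k^Tz_k$ when $\lambda\ge1/3$. When $\lambda<1/3$, the same inequality follows from the second form in (13).

Finally, $|\theta_k|\le3s_k^Ty_k$, so
$$0<s_k^Tz_k\le(1+3\lambda)s_k^Ty_k\le(1+3\lambda)L\|s_k\|^2 .$$
The other two claims follow from $\|z_k\|^2=\|y^\perp\|^2+(s_k^Tz_k)^2/\|s_k\|^2$. □

For the descent property, put
$$p_k=-\frac{g_k^Td_k}{\|d_k\|},\qquad\chi_k=\frac{s_k^Tz_k}{\|s_k\|\|z_k\|},\qquad w_k=|t_k|\,\|z_k\|.$$

**Lemma 3.2** *Let $s_k^Tz_k>0$ and $g_{k+1}\ne0$. Then $p_{k+1}\ge c\chi_k^3\|g_{k+1}\|$. If $(\xi,\omega)\ne(1,0)$, or if $w_k\le\|g_{k+1}\|/2$, then moreover*
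$$-g_{k+1}^Td_{k+1}\ge c\|g_{k+1}\|^2,\qquad p_{k+1}\ge c\chi_k\|g_{k+1}\|. \tag{14}$$

*Proof* Write $G=\|g_{k+1}\|$. The direction (10) satisfies $-g_{k+1}^Td_{k+1}\ge(1-\zeta)G^2$ and $\|d_{k+1}\|\le G$, so all claims hold for it.

For the direction (7), we have $|b_k|\|s_k\|\le(G+2w_k)/\chi_k$, and hence $\|d_{k+1}\|\le3(G+w_k)/\chi_k$. Also,
$$\begin{aligned}-g_{k+1}^Td_{k+1}&=G^2-(1+\xi)t_kg_{k+1}^Tz_k+\big(1+\omega+(1-\omega)\chi_k^2\big)w_k^2\\&\ge\tfrac12(G-w_k)^2+\Big(\tfrac{1-\xi}2+\max\{\omega,\chi_k^2\}\Big)w_k^2 .\end{aligned}$$
The last expression is always at least $c\chi_k^2(G+w_k)^2$. Under either additional hypothesis, it is at least $c(G+w_k)^2$. Dividing by the bound for $\|d_{k+1}\|$ completes the proof. □

## 4 Convergence Rate Analysis

**Theorem 4.1** *Let Assumption 2.1 hold, let $\nu>0$, and consider an infinite run of Algorithm 3.1.*

(i) *If $(\xi,\omega)\ne(1,0)$, then for all $N\ge\ln\kappa$,*
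$$f_{N+1}-f^*\le(1+c\nu/\kappa)^{-N}(f_1-f^*).$$

(ii) *If $(\xi,\omega)=(1,0)$, the same bound holds with the exponent $-N$ replaced by $-\lfloor N/N_0\rfloor$, where $N_0=\lceil C\ln(2\kappa/\nu)\rceil$.*

*Proof* Put $e_k=f_k-f^*$, $\Delta_k=e_k-e_{k+1}$ and $a_k=\Delta_k/e_{k+1}$. By (2),
$$s_k^Ty_k\ge(1-\sigma)p_k\|s_k\|,\qquad\delta p_k\|s_k\|\le\Delta_k .$$
By (12), $\chi_k^2\ge c\nu\,s_k^Ty_k/(L\|s_k\|^2)$. Combining this with the two inequalities above, and separately with $s_k^Ty_k\ge\mu\|s_k\|^2$, we get
$$\chi_k^2\ge\frac{c\nu p_k^2}{L\Delta_k},\qquad\chi_k^2\ge\frac{c\nu}\kappa. \tag{15}$$
Whenever (14) holds, the first of these bounds and (1) give
$$a_k\,p_{k+1}^2\ge\frac{c\nu}{\kappa}\,p_k^2. \tag{16}$$

*Case (i).* Here (16) holds for every $k$. By (1), $p_1^2\ge2\mu e_1$ and $p_{N+1}^2\le2Le_1$. Multiplying the inequalities (16), we obtain $\prod_{k\le N}a_k\ge(c\nu/\kappa)^N/\kappa$. The geometric mean is superadditive, so
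$$\Big(\frac{e_1}{e_{N+1}}\Big)^{1/N}=\prod_{k\le N}(1+a_k)^{1/N}\ge1+\prod_{k\le N}a_k^{1/N}\ge1+\frac{c\nu}\kappa\,\kappa^{-1/N}.$$
For $N\ge\ln\kappa$ we have $\kappa^{-1/N}\ge\exp(-1)$, which proves (i).

*Case (ii).* We claim that every step satisfies
$$a_k\ge c\nu/\kappa\quad\text{or}\quad p_{k+1}\ge2p_k. \tag{17}$$
If $w_k\le\|g_{k+1}\|/2$, this follows from (16). Otherwise $2\mu e_{k+1}\le4w_k^2$, and it is enough to prove $w_k^2\le CL\Delta_k/\nu$. There are two possibilities.

If $g_{k+1}^Ts_k\le p_k\|s_k\|$, then $|g_{k+1}^Ts_k|\le p_k\|s_k\|$ by (2). Thus $w_k\le p_k/\chi_k$, and (15) gives the required bound.

If $g_{k+1}^Ts_k>p_k\|s_k\|$, then $D_{k,k+1}>p_k\|s_k\|\ge D_{k+1,k}$. Hence $\theta_k>0$ and $0<t_k\le1$. By (12) and the standard inequality $\|y_k\|^2\le2LD_{k+1,k}$, we get $w_k^2\le CLp_k\|s_k\|\le CL\Delta_k$. This proves (17).

By Lemma 3.2, (15) and (1), the ratio $p_k^2/e_k$ stays in the interval $[c\mu(\nu/\kappa)^3,\,2L]$. The second alternative in (17) multiplies this ratio by at least four. Therefore the first alternative occurs at least once in any $N_0$ consecutive steps. □

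**Remark 4.1** A known safeguard replaces $\theta_k$ by $\max\{\theta_k,0\}$; see, for example, [15]. Then $s_k^Tz_k\ge s_k^Ty_k\ge\|y_k\|^2/L$. Consequently (12) and Theorem 4.1 hold for every $\lambda$ and $\kappa$, with $\nu$ replaced by $1$.

## 5 Lower Bounds and a Counter-Example

### 5.1 Starting from the Steepest Descent Direction

The first lemma lets us enter a prescribed orbit after two steps from the standard start.

**Lemma 5.1** *Let $(x_k,g_k,f_k)_{k\ge0}$ be a bounded family satisfying (3). Suppose that $s_0$ makes an acute angle $\psi$ with $-g_0$, where*
$$0<\tan\psi<\frac{\kappa-1}{2\sqrt\kappa}.$$
*Then triples with indices $-2$ and $-1$ can be added so that (3) still holds and the two new steps satisfy the strong Wolfe conditions. Moreover, Algorithm 3.1, started at $x_{-2}$ and taking these steps, generates positive multiples of $s_{-2},s_{-1},s_0$ as its first three directions.*

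*Proof* Put $v=g_0/\|g_0\|$ and $B=\tan\psi$. Then $s_0$ is a positive multiple of $-v+Bu$ for some unit vector $u\perp v$. Let $M$ be large, and set
$$a=\sqrt{\frac{\mu L}{1+B^2}},\qquad B'=B-\frac{\|g_0\|}{Ma},\qquad H=a\begin{pmatrix}1&B'\\B'&1+2B'^2\end{pmatrix},$$
where $H$ is written in the basis $(u,v)$. As $M\to\infty$, the eigenvalues of $H$ tend to $\sqrt{\mu L}\,(\sqrt{1+B^2}\pm B)$. By the hypothesis on $\psi$, these limits lie in $(\mu,L)$.

On the plane $x_0+\operatorname{span}\{u,v\}$, consider the quadratic $f_0+\frac12(x-x_0)^TH(x-x_0)$. We take the two new triples from this quadratic, at the points where its gradient is
$$g_{-2}=-Ma(u-v/B'),\qquad g_{-1}=-Ma(u+B'v).$$
Thus $s_{-1}=Mu$.

Since $y_{-2}\perp u$, we have $g_{-1}^Ts_{-2}=-Mu^THs_{-2}=0$. Also $g_{-2}\perp g_{-1}$, so $s_{-2}$ is an exact steepest descent step, and $\theta_{-2}=0$. The direction (7) at $x_{-1}$ is a descent direction in the plane and is orthogonal to $y_{-2}$. It is therefore a positive multiple of $u$.

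For the second step, $g_0^Ts_{-1}=0$, $\theta_{-1}=0$ and $y_{-1}=Ma(u+Bv)$. Hence (7) gives $d_0=\|g_0\|(-v+Bu)$. In both steps, $b_k>0$ and $f_k-f_{k+1}=-\frac12g_k^Ts_k$. In particular, the strong Wolfe conditions hold.

It remains to check (3). For two triples of the quadratic whose points differ by $s$, the slack in (3) equals
$$\frac{s^T(H-\mu I)(LI-H)s}{2(L-\mu)} .$$
For pairs among the two new triples and $(x_0,0,f_0)$, this is at least a fixed positive multiple of $M^2$. Replacing $(x_0,0,f_0)$ by $(x_k,g_k,f_k)$ changes the slack by $O(M)$, uniformly in $k\ge0$. So (3) holds for large $M$. □

As a first application, no value of $\lambda$ gives an order better than $\kappa$. The orbit is a variant of the three-dimensional example in Crowder and Wolfe [16], and is included for comparison.

**Proposition 5.1** *For any $\lambda\ge0$ and $\kappa>4$, there are a function on $\mathbb R^3$ satisfying Assumption 2.1 and a run of Algorithm 3.1 with strong Wolfe stepsizes such that $(f_k-f^*)^{1/k}\to(1-4/\kappa)^2$.*

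*Proof* Let $r=1-4/\kappa$ and $\cos\vartheta=(1+r)/2$. On $\mathbb R^3=\mathbb C\times\mathbb R$, put
$$U=\operatorname{diag}(e^{\mathrm i\vartheta},-1),\qquad H=(I-rU)^T(I-rU)=\operatorname{diag}\big(1-r,(1+r)^2\big).$$
The quadratic $\frac12x^THx$ satisfies Assumption 2.1 with $\mu=4/\kappa$ and $L=4$. Take its triples at the points $x_k=(rU)^kx_0$, where $Hx_0=(1,\sqrt{\cos\vartheta})$. Direct substitution gives
$$s_{k+1}=-g_{k+1}+r^2s_k,\qquad g_{k+1}^Tg_k=0,\qquad g_{k+1}^Ts_k=r^{2k}\Big(-\frac r2+\frac{r\cos\vartheta}{1+r}\Big)=0 .$$
It follows that $-g_k^Ts_k=\|g_k\|^2$, $\theta_k=t_k=0$ and $b_k=r^2$. So the orbit follows (7) with exact line searches.

Further, $(1-r^2)\|s_k\|^2=\|g_k\|^2$. Hence
$$\tan^2\psi=\frac{r^2}{1-r^2}\le\frac\kappa8<\frac{(\kappa-1)^2}{4\kappa}.$$
Now apply Lemmas 5.1 and 2.1. □

### 5.2 The Equation of Wei, Li and Qi

In this subsection, $\lambda=1/3$ and $\xi>0$. By (13),
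$$s_k^Tz_k=2D_{k,k+1}. \tag{18}$$
This can be much smaller than $s_k^Ty_k$ if the slope of $f$ changes mostly at the very beginning of the step.

The orbit will travel with steps of length about one around a circle of radius $1/\varepsilon$, where $\varepsilon$ is of order $\kappa^{-1/2}$. Each step lowers $f$ by an amount of order $\varepsilon$. A second plane carries an error in $f$ of order $\varepsilon^{-2}$. The gradient has a component of constant size in that plane, which would normally turn the direction towards the minimizer. We cancel this effect on average by a small alternating perturbation of the gradient, which the third term of (7) amplifies by $|t_k|\approx1/\varepsilon$. A slow rotation in the second plane keeps successive revolutions far enough apart for convex interpolation.

**Fixed constants.** Choose $\bar\sigma\in(\delta,\sigma)$, and define $K>0$ by
$$\frac{1+\omega}{\xi^2K^2}=\frac{\bar\sigma}{1-\bar\sigma}.$$
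Write $\pi_k=(-1)^k$. For $\varphi\in(0,\pi/2)$, put $h=\cos\varphi$, $h'=\sin\varphi$ and
$$T_k=1+\pi_kKh',\qquad Q_k^0=\frac{(1+\omega)T_k^2}{\xi^2K^2h},\qquad P_k^0=Q_{k-1}^0+h .$$
As $\varphi\to0$, we have $Q_k^0/P_k^0\to\bar\sigma$. We fix $\varphi$ so small that, for both parities of $k$,
$$T_k>0,\qquad\delta<Q_k^0/P_k^0<\sigma. \tag{19}$$

Identify $\mathbb R^4$ with $\mathbb C^2$, and denote its real inner product by $\langle\cdot,\cdot\rangle$. The vectors
$$u=(\mathrm i,0),\qquad\Gamma_0=(h,h'),\qquad W=\frac{(-h',h)}{\xi Kh}$$
are mutually orthogonal.

**The orbit.** Let $R$ and $\eta$ be small positive parameters, and put $\varepsilon=R\eta$. Let $A$, $B$ and $\gamma>0$ be three real unknowns. Define
$$r=e^{-\gamma\eta\varepsilon^2},\qquad E=r\operatorname{diag}\big(e^{\mathrm i\varepsilon},e^{\mathrm i\varepsilon^2}\big),\qquad J=\frac{E-I}\varepsilon,$$
$$X=\Big(\frac1\varepsilon,\frac R{\varepsilon^2}\Big),\qquad S=(E-I)X,\qquad\Gamma=\Gamma_0+\varepsilon Au .$$

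We call a quantity *regular* if it extends to a real analytic function of $(R,\eta,A,B,\gamma)$ across $R=\eta=0$. Its value at $R=\eta=0$ is called its *limit*. The matrix $J$ is regular, with limit $\operatorname{diag}(\mathrm i,0)$. Also
$$S=\big(\mathrm i-\varepsilon/2,\ \mathrm iR-\gamma\varepsilon\big)+\varepsilon^2\cdot(\text{regular}), \tag{20}$$
so $S$ has limit $u$.

Define regular vectors $Y$ and $V$ by
$$\xi Khh'(E+I)Y=(J-BI)S+hE\Gamma+\xi hJ\Gamma, \tag{21}$$
$$\big(E+(1+\varepsilon B)I\big)(E+I)V=\varepsilon hEY+\xi h(E+I)Y-\xi Khh'J\Gamma. \tag{22}$$
In the limit, $JS=(-1,0)$ and $J\Gamma=hu$, so that
$$2Y=W+\frac{\xi h^2-B}{\xi Khh'}\,u,\qquad\langle Y,\Gamma_0\rangle=\langle V,\Gamma_0\rangle=0. \tag{23}$$

For $k\ge0$, the points and gradients are
$$x_k=E^k(X+\pi_k\varepsilon V),\qquad g_k=E^k(\Gamma+\pi_k\varepsilon Y). \tag{24}$$
Then $s_k=E^k\hat s_k$, $y_k=\varepsilon E^k\hat y_k$ and $g_{k+1}=E^k\hat g_k$, where
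$$\hat s_k=S-\pi_k\varepsilon(E+I)V,\qquad\hat y_k=J\Gamma-\pi_k(E+I)Y,\qquad\hat g_k=E(\Gamma-\pi_k\varepsilon Y).$$
These data satisfy
$$s_{k+1}=(1+\varepsilon B)s_k-\varepsilon hg_{k+1}-\xi hT_ky_k. \tag{25}$$
Indeed, after removal of the factor $\varepsilon E^k$, the terms of (25) without $\pi_k$ give (21), and the terms with $\pi_k$ give (22).

Define $Q_k$ and $P_k$, which depend only on the parity of $k$, by
$$g_{k+1}^Ts_k=-\varepsilon r^{2k}Q_k,\qquad g_k^Ts_k=-\varepsilon r^{2k}P_k .$$
We have $\hat g_k=\Gamma_0+\varepsilon(J\Gamma_0+AEu-\pi_kEY)$. Together with (20) and (23), this shows that $Q_k$ is regular, with limit
$$Q_k=h'\gamma-\frac h2-A+\pi_k\frac{\xi h^2-B}{2\xi Khh'}. \tag{26}$$
The inner product of (25) with $g_{k+1}$ gives
$$r^2P_{k+1}=(1+\varepsilon B)Q_k+h\|\hat g_k\|^2+\xi hT_k\langle\hat g_k,\hat y_k\rangle .$$
So $P_{k+1}$ is regular, and by (23) its limit is $Q_k+h$.

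Finally, the function values are
$$f_k=\sum_{j\ge k}\varepsilon r^{2j}Q_j\Big(1+\frac\varepsilon{2T_j}\Big). \tag{27}$$
We shall compare them with the quadratic
$$q(x)=\tfrac12\langle x,Hx\rangle,\qquad H=\operatorname{diag}\big(h\varepsilon,\ h'\varepsilon^2/R\big).$$
Note that $HX=\Gamma_0$ and that $H$ commutes with $E$.

**Lemma 5.2** *There are analytic functions $A,B,\gamma$ of $(R,\eta)$ near $(0,0)$, with $\gamma(0,0)>0$, for which $Q_k$ and $P_k$ have the limits $Q_k^0$ and $P_k^0$. For all sufficiently small $R,\eta>0$, the data (24), (27) then have the following properties.*

(i) *For every $k\ge0$, $s_k^Tz_k>0$ and $b_k>0$, and the direction (7) satisfies $s_{k+1}=\varepsilon h\,d_{k+1}$.*

(ii) *Every step satisfies the strong Wolfe conditions.*

(iii) *$f_0=q(X)$.*

*Proof* We work where $Q_0,Q_1>0$. By (18) and (27),
$$s_k^Tz_k=\varepsilon^2r^{2k}Q_k/T_k,\qquad t_k=-T_k/\varepsilon .$$
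Since $z_k-y_k$ is parallel to $s_k$, we have $z_k=y_k-\varepsilon\beta_ks_k=\varepsilon E^k\hat z_k$, where
$$\beta_k=\frac{\langle\hat s_k,\hat y_k\rangle-\varepsilon Q_k/T_k}{\|\hat s_k\|^2},\qquad\hat z_k=\hat y_k-\beta_k\hat s_k .$$
Both quantities are regular. In the limit, $\hat z_k$ is the component of $\hat y_k$ orthogonal to $u$, which is $-\pi_kW$.

From (8) and (9),
$$\varepsilon b_k=\frac{T_k}{Q_k}\Big(\langle\hat g_k,\hat z_k\rangle+(1+\omega)T_k\|\hat z_k\|^2\Big)+(1-\omega)\frac{\varepsilon^2Q_k}{\|\hat s_k\|^2}.$$
Thus $\varepsilon hb_k$ is regular, with limit $h(1+\omega)T_k^2\|W\|^2/Q_k=Q_k^0/Q_k$.

The direction (7) equals
$$d_{k+1}=-g_{k+1}-\frac{\xi T_k}\varepsilon y_k+(b_k+\xi T_k\beta_k)s_k .$$
Comparing with (25), we see that $s_{k+1}=\varepsilon hd_{k+1}$ for all $k$, provided that
$$\varepsilon hb_k+\varepsilon h\xi T_k\beta_k=1+\varepsilon B\qquad(k=0,1). \tag{28}$$
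As a third equation we take (iii), multiplied by $\varepsilon^2/R$:
$$\frac{\eta\varepsilon^2}{1-r^4}\sum_{j=0}^1r^{2j}Q_j\Big(1+\frac\varepsilon{2T_j}\Big)=\frac{h\eta+h'}2. \tag{29}$$

Both sides of (28) and (29) are regular. At $R=\eta=0$, the three equations read
$$\frac{Q_0^0}{Q_0}=1,\qquad\frac{Q_1^0}{Q_1}=1,\qquad\frac{Q_0+Q_1}{4\gamma}=\frac{h'}2 .$$
By (26), the map $(A,B,\gamma)\mapsto(Q_0,Q_1,\gamma)$ is an affine bijection there. The limiting system therefore has a solution with $\gamma>0$ and a nonsingular Jacobian. The implicit function theorem gives the functions $A,B,\gamma$, and with them (i) and (iii).

By (19), $\delta P_k<Q_k<\sigma P_k$ for small $R,\eta$. Since $f_k-f_{k+1}\ge\varepsilon r^{2k}Q_k$, property (ii) follows. □

It remains to show that these data come from a function whose condition number is $O(\varepsilon^{-2})$.

**Lemma 5.3** *There are $R>0$ and $c_0>0$ such that, for all $0<\eta\le R$, the conclusions of Lemma 5.2 hold and*
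$$D_{jl}\ge c_0\big(\|g_j-g_l\|^2+\varepsilon^2\|x_j-x_l\|^2\big)\quad\text{for all }j,l\ge0. \tag{30}$$

*Proof* All constants in this proof, including those in $O(\cdot)$, are independent of $R$ and $\eta$. We take $R$ small and use $\varepsilon\le R^2$.

Increasing both indices by two multiplies both sides of (30) by $r^4$. We may therefore assume $\min\{j,l\}\in\{0,1\}$. Put $m=|j-l|\ge1$, and let $c_1>0$ be a small constant.

*Case (i): $\varepsilon m\le c_1$.* For $k,k'\le m$, we have $E^k=I+O(\varepsilon m)$ and $\hat s_{k'}=\hat s_k+O(\varepsilon)$. Also $\langle\hat y_k,\hat s_k\rangle=P_k-Q_k\ge c$. If $c_1$ is small enough, it follows that
$$y_k^Ts_{k'}=\varepsilon\big(P_k-Q_k+O(\varepsilon m)\big)\ge c\varepsilon .$$
Moreover,
$$D_{k,k+1}=\frac{\varepsilon^2r^{2k}Q_k}{2T_k}\ge c\varepsilon^2,\qquad D_{k+1,k}=s_k^Ty_k-D_{k,k+1}\ge c\varepsilon .$$
Each of the $m(m+1)/2$ terms in the relevant formula of (5) is thus at least $c\varepsilon^2$. Hence $D_{jl}\ge c\varepsilon^2m^2$. Since $\|g_j-g_l\|\le C\varepsilon m$ and $\|x_j-x_l\|\le Cm$, we obtain (30).

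*Case (ii): $\varepsilon m>c_1$.* Put $X_k=E^kX$ and $v=(v_1,v_2)=X_j-X_l$. By (24),
$$x_k=X_k+O(\varepsilon),\qquad g_k=HX_k+\varepsilon E^k(Au+\pi_kY),\qquad g_k=O(1).$$
By Lemma 5.2(iii), $f_k=q(X_k)$ for even $k$. Both $f_k$ and $q(X_k)=r^{2k}q(X)$ change by $O(\varepsilon)$ in one step. Hence $f_k=q(X_k)+O(\varepsilon)$ for all $k$, and
$$D_{jl}=q(v)-\varepsilon\langle E^l(Au+\pi_lY),v\rangle+O(\varepsilon). \tag{31}$$

Let $E_2=re^{\mathrm i\varepsilon^2}$, and put
$$N=|E_2^j-E_2^l|,\qquad N'=|r^j-r^l|\le N,\qquad\Lambda=RN^2/\varepsilon^2 .$$
Then $q(v)=\frac12h\varepsilon|v_1|^2+\frac12h'\Lambda$. We claim that
$$N\ge c\varepsilon,\qquad\varepsilon N'\le CRN^2. \tag{32}$$
If $\varepsilon^2m\le1$, then $r^j,r^l\ge1/2$, and so $N\ge c\varepsilon^2m\ge c\varepsilon$. Also $N'\le\gamma\eta\varepsilon^2m\le CRN$, and (32) follows. If $\varepsilon^2m>1$, then
$$N\ge N'\ge r(1-e^{-\gamma\eta})\ge c\eta=c\varepsilon/R,$$
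and (32) follows again. In particular, $\Lambda\ge cR$, and therefore $\varepsilon\le R^2\le CR\Lambda$.

We now bound the middle term of (31). The contribution of the first coordinate is at most
$$C\varepsilon|v_1|\le\tfrac14h\varepsilon|v_1|^2+C\varepsilon .$$
For the second coordinate, (23) shows that the limit of $Y_2$ is real. Hence $\operatorname{Im}Y_2=O(R+\eta)=O(R)$. In addition,
$$\big|\operatorname{Re}\big(\overline{E_2^l}\,(E_2^j-E_2^l)\big)\big|=\tfrac12\big|r^{2j}-r^{2l}-N^2\big|\le N'+N^2 .$$
Since $v_2=(R/\varepsilon^2)(E_2^j-E_2^l)$, the contribution of the second coordinate is at most
$$C\frac R{\varepsilon^2}\,\varepsilon\,(N'+N^2+RN)\le CR\Lambda,$$
where we used (32).

Inserting these bounds into (31), we get, for small $R$,
$$D_{jl}\ge\tfrac14h\varepsilon|v_1|^2+\big(\tfrac12h'-CR\big)\Lambda\ge\tfrac12q(v).$$
On the other hand, $c\varepsilon^2I\preceq H\preceq I$ and $q(v)\ge cR\ge c\varepsilon^2$. Hence
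$$\|g_j-g_l\|^2+\varepsilon^2\|x_j-x_l\|^2\le C\big(\|Hv\|^2+\varepsilon^2\|v\|^2+\varepsilon^2\big)\le Cq(v).$$
This proves (30). □

We can now prove the main result.

**Theorem 5.1** *Let $\lambda=1/3$, $\xi\in(0,1]$ and $\omega\in[0,1]$. For every sufficiently large $\kappa$, there are a function on $\mathbb R^4$ satisfying Assumption 2.1 with $L/\mu=\kappa$ and an infinite run of Algorithm 3.1, with strong Wolfe stepsizes, such that*
$$\lim_{k\to\infty}(f_k-f^*)^{1/k}\ge1-C\kappa^{-3/2}.$$

*Proof* Fix $R$ and $c_0$ as in Lemma 5.3. Put
$$L=1/c_0,\qquad\mu=L/\kappa,\qquad\varepsilon=M/\sqrt\kappa,$$
where $M\ge1/c_0$ is a constant chosen below. For large $\kappa$, we have $\eta=\varepsilon/R\le R$. Since $\mu\le c_0\varepsilon^2$, inequality (30) implies (4), and hence (3).

The angle $\psi$ between $s_0$ and $-g_0$ satisfies $\cos\psi=\varepsilon P_0/(\|g_0\|\|s_0\|)$. Thus, for small $\varepsilon$,
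$$0<\tan\psi\le C/\varepsilon=C\sqrt\kappa/M,$$
with $C$ independent of $M$. We choose $M$ so large that Lemma 5.1 applies. Lemmas 5.1, 5.2 and 2.1 then provide the function and, after renumbering, the run.

By (24) and (27), the sequences $x_k$, $g_k$ and $f_k$ all tend to zero, so $f^*=0$. Along the orbit, $f_{k+2}=r^4f_k>0$. Therefore
$$\lim_{k\to\infty}f_k^{1/k}=r^2=\exp(-2\gamma\varepsilon^3/R)\ge1-C\kappa^{-3/2}.\qquad\square$$

### 5.3 Weights Larger Than One Third

For $\lambda>1/3$, the condition $\nu>0$ of Theorem 4.1 is equivalent to
$$\kappa<\kappa_\lambda:=\Big(\frac{3\lambda+1}{3\lambda-1}\Big)^2 .$$
Beyond this value the method can fail, even though no breakdown occurs.

**Theorem 5.2** *Let $\lambda>1/3$, $\kappa>\kappa_\lambda$ and $\xi,\omega\in[0,1]$. There are a function on $\mathbb R^2$ satisfying Assumption 2.1 with $L/\mu=\kappa$ and an infinite run of Algorithm 3.1, with strong Wolfe stepsizes, that converges to a point with nonzero gradient.*

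*Proof* Take $L=\sqrt\kappa$ and $\mu=1/\sqrt\kappa$, and put $a=(3\lambda-1)/(6\lambda)$. The hypotheses give $1/(1+\sqrt\kappa)<a<1/2$. Choose $\eta>0$ so small that
$$1-2\eta\ge2a,\qquad\frac1{1+\sqrt\kappa}+\frac{\eta^2}{2(L-\mu)}\le a. \tag{33}$$

Identify $\mathbb R^2$ with $\mathbb C$. Start from $x_1=0$ with $f_1=0$, and assign to each iterate the gradient
$$g_k=-1+(1+\mathrm i\eta)x_k .$$
Write $u_k=d_k/\|d_k\|$, so that $u_1=1$ and $p_1=1$.

Given $u_k$ with $p_k>0$, take $s_k=\ell_ku_k$ with $\ell_k=(1-\sigma)p_k$. Then $s_k^Ty_k=\ell_k^2$ and $g_{k+1}^Tu_k=-\sigma p_k$. Define $f_{k+1}$ by
$$D_{k,k+1}=(a+\epsilon_k)\ell_k^2,$$
where $\epsilon_k\in(0,1-2a]$ is still to be chosen. We have $f_k-f_{k+1}\ge\sigma p_k\ell_k$, so the strong Wolfe conditions hold. By (13), $s_k^Tz_k=6\lambda\epsilon_k\ell_k^2>0$.

As $\epsilon_k\to0$, the vector $z_k$ tends to $\mathrm i\eta s_k\ne0$. The number $t_k$ is negative and of exact order $\epsilon_k^{-1}$, so $b_k$ is positive and of exact order $\epsilon_k^{-2}$. Thus the term $b_ks_k$ dominates (7). It follows that $u_{k+1}\to u_k$ and $p_{k+1}\to\sigma p_k$. We fix $\epsilon_k$ so small that
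$$b_k>0,\qquad|u_{k+1}-u_k|\le2^{-k-1}\eta,\qquad0<p_{k+1}\le\tfrac12(1+\sigma)p_k .$$
This defines the whole sequence, and $|u_k-1|\le\eta/2$ for every $k$.

For all $k$ and $k'$, we now have
$$D_{k,k+1}\ge a\ell_k^2,\qquad D_{k+1,k}\ge a\ell_k^2,\qquad y_k^Ts_{k'}\ge(1-2\eta)\ell_k\ell_{k'}\ge2a\ell_k\ell_{k'} .$$
By (5) and the triangle inequality, $D_{jl}\ge a|x_j-x_l|^2$ for all $j,l$. On the other hand,
$$\Psi\big(v,(1+\mathrm i\eta)v\big)=\Big(\frac1{1+\sqrt\kappa}+\frac{\eta^2}{2(L-\mu)}\Big)|v|^2 .$$
So (33) implies (3), and Lemma 2.1 provides the function.

Since $\sum_k\ell_k<\infty$, the iterates converge. The gradient at their limit has imaginary part
$$\sum_k\ell_k(\operatorname{Im}u_k+\eta\operatorname{Re}u_k).$$
Every term is positive, because $\operatorname{Im}u_k\ge-\eta/2$ and $\operatorname{Re}u_k>1/2$. □

To summarize, let $\rho(\kappa)$ be the supremum of $\limsup_k(f_k-f^*)^{1/k}$ over all dimensions, all functions satisfying Assumption 2.1 with $L/\mu=\kappa$, and all infinite runs of Algorithm 3.1. We have $\nu\ge1-3\lambda$ in general, and $\nu=2/(1+\sqrt\kappa)$ when $\lambda=1/3$. Theorem 4.1, Proposition 5.1 and Theorems 5.1 and 5.2 therefore give the following.

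**Corollary 5.1** *Fix $\xi\in(0,1]$ and $\omega\in[0,1]$ with $(\xi,\omega)\ne(1,0)$.*

(i) *If $0\le\lambda<1/3$, then $1-\rho(\kappa)=\Theta(\kappa^{-1})$ as $\kappa\to\infty$.*

(ii) *If $\lambda=1/3$, then $1-\rho(\kappa)=\Theta(\kappa^{-3/2})$ as $\kappa\to\infty$.*

(iii) *If $\lambda>1/3$, then $\rho(\kappa)<1$ for $\kappa<\kappa_\lambda$, and $\rho(\kappa)=1$ for $\kappa>\kappa_\lambda$.*

*For $(\xi,\omega)=(1,0)$, the same statements hold, except that the lower bounds for $1-\rho(\kappa)$ in (i) and (ii) are divided by $\ln\kappa$.*

**Remark 5.1** The functions constructed above have Lipschitz gradients, and we claim no further smoothness for the infinite runs. Any finite part of one of these runs, however, also occurs for a $C^\infty$ function whose constants are arbitrarily close to $\mu$ and $L$. To see this, mollify $f$ and restore the finitely many values and gradients by corrections supported in fixed disjoint balls. The mollifications converge locally in $C^1$, so the Hessians of the corrections tend to zero.

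## 6 Conclusions

We have determined how the weight of the function values affects the worst-case rate of the SSML-BFGS method and its damped versions under Wolfe line searches, up to a logarithmic factor in one case. No weight reduces the asymptotic number of iterations per digit below order $\kappa$. With a nonzero third term, the weight $1/3$ raises this number to order $\kappa^{3/2}$, whereas steepest descent with Wolfe stepsizes needs $O(\kappa)$. Every larger weight permits convergence to a nonstationary point once $\kappa>\kappa_\lambda$. For the equation of Zhang, Deng and Chen, this threshold is $4$.

When $(\xi,\omega)\ne(1,0)$, all our examples satisfy the sufficient descent condition with a constant independent of $\kappa$. Thus neither this condition nor the truncation of [5] prevents the loss. Discarding the negative values of $\theta_k$ does prevent it, by Remark 4.1.

These are worst-case statements over all admissible stepsizes. They are consistent with the numerical experience reported in [5], but they do not describe a particular line search routine. We leave open the exact order for the two-term case $\xi=0$ at $\lambda=1/3$, the borderline case $\kappa=\kappa_\lambda$, and whether the logarithm in Theorem 4.1(ii) is necessary.
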